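# Forced interactions in sensitivity analysis in general metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap between one and the sum of the first-order sensitivity indices is usually read as the share of interactions. We ask how small this gap can be for the indices of Gamboa, Klein, Lagnoux and Moreno when several inputs matter. For the index built on balls, we prove that in every separable metric space, and in the absence of ties, a gap $I$ forces one input to have index at least $1-CI^{3/7}$. The constant is universal. The exponent $3/7$ is optimal, even for polynomial codes with Euclidean outputs. For the index built on lenses no such inequality holds: two inputs can share the total in any proportion with an arbitrarily small gap.

## 1 Introduction

A sensitivity study is often summarized by its first-order indices $S^1,\dots,S^p$ and by the remainder $I=1-\sum_iS^i$, which is attributed to interactions. For Sobol indices this reading is well founded. The remainder vanishes for every additive code, however many inputs are active.

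The Cramér–von Mises indices of [9] apply the Hoeffding decomposition to indicators of half-lines. This construction was extended to manifolds in [7] and to general metric spaces in [10]. The two applications of [10] use indicators of balls and of lenses, with parameters drawn from the law of the output. The toy model of [10] already suggests that the remainder has changed meaning. The Cramér–von Mises indices of $\exp(X_1+2X_2)$ are those of the additive code $X_1+2X_2$, yet they leave a remainder of about $0.316$. This raises a question which seems not to have been considered. Is there any code, with any metric on its output space, for which the remainder is small while several inputs matter?

The closest results concern a single indicator function. By the theorem of Friedgut, Kalai and Naor [8], a nearly additive Boolean function is close to a function of one variable. This was extended to general independent variables in [11, 15]. These theorems apply to each ball separately, but the variable they select may change with the radius and with the centre. For real outputs, the Cramér–von Mises index is Chatterjee's coefficient $\xi$ [5]. For increasing codes with two inputs, the inequalities $\xi\le\tau\le\rho$ between $\xi$ and the coefficients of Kendall and Spearman [1, 4, 14] are inequalities between sensitivity indices. None of these results relates balls with different centres.

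In this work, we show that different centres must select the same input, and we find the sharp rate. As in Arrow's theorem and its quantitative versions [12, 13], the obstruction is a cycle of strict inequalities. For two inputs whose smaller index is a small number $s$, the least possible remainder has order $s^{7/3}$ for balls, and its infimum is zero for lenses. For half-lines, the remainder is at least proportional to $s$. The three families of test functions therefore behave in three different ways.

Section 2 introduces the indices and proves the inequality for balls. Section 3 constructs the codes showing that its exponent is optimal and that it fails for lenses. A planar toy model is computed in Section 4, and Section 5 lists some open questions.

## 2 General setting

### 2.1 The ball and lens indices

Let $Z=f(X_1,\dots,X_p)$, where the inputs are independent and the measurable code $f$ takes values in a separable metric space $(\mathcal X,d)$. Write $P_Z$ for the law of $Z$. For test functions $(T_a)_{a\in\mathcal X^m}$ and $\mathbf u\subset\{1,\dots,p\}$, the index of [10] is
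$$
S^{\mathbf u}=\frac{\int \operatorname{Var}\big(\mathbb E[T_a(Z)\mid X_{\mathbf u}]\big)\,dP_Z^{\otimes m}(a)}{\int \operatorname{Var}\big(T_a(Z)\big)\,dP_Z^{\otimes m}(a)} .\tag{1}
$$
We set $I=1-\sum_iS^i$. The Hoeffding decomposition gives $S^{\mathbf u}\ge\sum_{i\in\mathbf u}S^i$ and $S^{\mathbf u}+S^{\sim\mathbf u}\le1$, where $\sim\mathbf u$ is the complement of $\mathbf u$.

**Particular examples.**

1. *Cramér–von Mises index:* $\mathcal X=\mathbb R$ and $T_a(z)=\mathbf 1\{z\le a\}$.
2. *Ball index* [10, Section 4.2]: $T_{a,b}(z)=\mathbf 1\{d(a,z)\le d(a,b)\}$.
3. *Lens index* [10, Section 4.3]: $T_{a,b}(z)=\mathbf 1\{\max(d(a,z),d(b,z))\le d(a,b)\}$.

We assume that there are no ties: for independent copies of $Z$,
$$
\mathbb P\big(d(Z_1,Z_2)=d(Z_1,Z_3)\big)=0.\tag{H}
$$
Equivalently, $d(a,Z)$ has a continuous distribution for $P_Z$-almost every $a$. Given the centre $a$, the radius $d(a,b)$ has the law of $d(a,Z)$, and the integrated variance equals $1/6$. Hence
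$$
S^{\mathbf u}_{\rm ball}=\int S^{\mathbf u}_{\rm CVM}\big(d(a,Z)\big)\,dP_Z(a).\tag{2}
$$

### 2.2 The Cramér–von Mises indices

We first treat a single centre. Only crude constants are needed.

Let $V=v(X_1,X_2)$ be real with continuous distribution function $F$, and put $U=F(V)$. Let $s_1,s_2$ be its Cramér–von Mises indices and $\iota=1-s_1-s_2$. A prime denotes evaluation at an independent copy of the inputs. For a real function $g$ of one input, set
$$
e(g)=\mathbb P\big((V-V')(g-g')\le0\big).
$$

**Lemma 2.1.**

1. $\min(s_1,s_2)\le24\,\iota$.
2. If $s_k=\max(s_1,s_2)$ and $g=\mathbb E[U\mid X_k]$, then $e(g)\le67\,\iota$.
3. For either $k$ and every function $g$ of $X_k$, we have $1-s_k\le6\,e(g)$.

*Proof.* Let $V^k$ and $U^k$ be obtained by freezing $X_k$ and resampling the other input. From $s_k=6\int_0^1\big(\mathbb P(U\le t,U^k\le t)-t^2\big)dt$ we get
$$
\frac{1-s_k}3=\mathbb E|U-U^k|=\mathbb P(V'\text{ lies between }V\text{ and }V^k).\tag{3}
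$$

*Proof of 1.* Draw three independent points $a_r=(x_r,y_r)$, $r=0,1,2$, with the law of $(X_1,X_2)$. Index the pairs
$$
(0,1),\ (2,1),\ (2,0),\ (1,0),\ (1,2),\ (0,2)
$$
as $\pi_i$, $i\in\mathbb Z_6$. Consecutive pairs differ in one entry, and $\pi_{i+3}$ is $\pi_i$ reversed. For $\pi_i=(r,r')$ and $\pi_j=(q,q')$, put
$$
K(i,j)=\operatorname{sign}\big(v(x_r,y_q)-v(x_{r'},y_{q'})\big).
$$
Almost surely $K=\pm1$, and $K(i+3,j+3)=-K(i,j)$.

Call an edge of the torus $\mathbb Z_6^2$ *cut* if $K$ differs at its ends. By (3), a horizontal edge is cut with probability $(1-s_2)/3$ and a vertical one with probability $(1-s_1)/3$. So the number $n$ of cut edges has mean $12(1+\iota)$.

A *staircase* is a path made of three horizontal steps of one sign and three vertical steps of one sign, in any order. It joins a vertex to its translate by $(3,3)$, so it contains a cut edge. Its 36 translates cover every edge three times. Hence $n\ge12$, which gives $\mathbb P(n>12)\le12\iota$. Moreover, if $n=12$, every staircase contains exactly one cut edge.

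In that case all cut edges are parallel. Suppose instead that the edge from $(0,0)$ to $(1,0)$ and some vertical edge are both cut. Translating the latter by $(3,3)$ if needed, we may assume that its abscissa $i$ is in $\{1,2,3\}$. Then both edges lie on one of the staircases $(0,0)\to(i,0)\to(i,\pm3)\to(3,\pm3)$, a contradiction.

For two input points $a,b$, let $w(a,b)=1$ if exchanging their first coordinates reverses the order of $v(a)$ and $v(b)$, and $w(a,b)=0$ otherwise. This function is symmetric. If all cut edges are parallel, then $\mathbf 1\{K(i+3,j)\ne K(i,j)\}$ is constant on the torus, so $w(a_0,a_1)=w(a_0,a_2)$. With $\tau=\mathbb Ew(a_0,a_1)$ and a fourth independent point $a_3$, we obtain
$$
\min(\tau,1-\tau)\le2\tau(1-\tau)=\mathbb P\big(w(a_0,a_1)\ne w(a_2,a_3)\big)\le24\iota .
$$
If $w(a_0,a_1)=1$, one of the three edges from $(0,0)$ to $(3,0)$ is cut. Otherwise one of the three edges from $(3,0)$ to $(3,3)$ is cut. Thus $\tau\le1-s_2$ and $1-\tau\le1-s_1$, and the claim follows.

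*Proof of 2.* Put $\Delta=|U-g|$. Jensen's inequality, (3) and part 1 give $\mathbb E\Delta\le(1-s_k)/3\le25\iota/3$. If $(U-U')(g-g')\le0$, then $|U-U'|\le\Delta+\Delta'$. Since $U'$ is uniform and independent of $(U,\Delta)$,
$$
e(g)\le2\,\mathbb P(|U-U'|\le2\Delta)\le8\,\mathbb E\Delta\le67\iota .
$$

*Proof of 3.* If $V'$ lies between $V$ and $V^k$, one of the products $(V-V')(g-g')$ and $(V^k-V')(g-g')$ is nonpositive. Now apply (3). ∎

For increasing $v$, the number $\tau$ is Kendall's coefficient, and $s_1\le\tau\le1-s_2$ is the chain of inequalities from [4, 14] mentioned above. Part 2 is in the spirit of the Diaconis–Graham inequality [6].

### 2.3 Disagreement between centres

Let $P=\mu\otimes\nu$ be a product probability. For a point $(x,y)$, we call $x$ its *row* and $y$ its *column*. Let $D$ be a symmetric measurable real function of two points.

Suppose that the points are split into two measurable sets $R$ and $A$, and that each point $a$ carries a real function $g_a$, jointly measurable in $a$ and its argument. For $a\in R$ it depends only on the row of its argument, and for $a\in A$ only on the column. A triple $(a;b,c)$, with *centre* $a$, is called *correct* if
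$$
\big(D(a,b)-D(a,c)\big)\big(g_a(b)-g_a(c)\big)>0 .
$$
Let $\delta$ be the $P^{\otimes3}$-probability that a triple is incorrect.

**Proposition 2.2.** There is a numerical constant $c>0$ such that $\delta\ge c\,\min(P(A),P(R))^{7/3}$.

*Proof.* Exchanging rows and columns if needed, assume $0<\alpha=P(A)\le1/2$. Throughout, $c$ denotes positive numerical constants. We write $x\prec_ax'$ when $g_a(x)<g_a(x')$. Replacing $(D,g)$ by $(-D,-g)$ preserves correctness.

We will use the union bound in the following form.

> $(*)$ Consider $n$ random triples, each with density at most $L$ with respect to $P^{\otimes3}$. If with probability at least $\theta$ they are not all correct, then $\delta\ge\theta/(nL)$.

In each application, $n$ and $\theta$ are numerical constants. "Distinct" rows or columns will always mean distinct draws.

Let $\varepsilon(x)=\nu\{y:(x,y)\in A\}$ and $\eta=\alpha^{1/3}$, so that $\eta<11/12$. One of the three sets of rows
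$$
E_1=\{0<\varepsilon\le\eta\},\qquad E_2=\{\eta<\varepsilon\le\tfrac{11}{12}\},\qquad E_3=\{\varepsilon>\tfrac{11}{12}\}
$$
carries at least a third of the mass of $A$. Call it $E$.

A *special row* is drawn with $\mu$-density proportional to $\varepsilon\mathbf 1_E$. This density is at most $3\varepsilon/\alpha$. An *$A$-column* of a row $x$ is drawn from $\nu$ conditioned on $(x,y)\in A$, so its density is at most $1/\varepsilon(x)$. A special row with one of its $A$-columns forms a point of $A$ with density at most $3/\alpha$.

In all three steps, $x_1,x_2,x_3$ are independent special rows, indexed modulo 3.

**Step 1. If $\varepsilon\le m\le11/12$ on $E$, then $\delta\ge c\,\alpha^3/m^2$.**

Draw an $A$-column $y_i$ of each $x_i$ and put $a_i=(x_i,y_i)$. Draw two further columns $u,u'$ from $\nu$. For $\{i,j,l\}=\{1,2,3\}$, consider the triples formed by $a_i$, $(x_j,u)$ and $(x_l,u')$, with any of these as centre. Their densities are at most $(3/\alpha)(3m/\alpha)^2$.

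Call a column $y$ *good* if the three points $(x_j,y)$ lie in $R$. For such a column, let $\sigma_j(y)\in\{-1,0,1\}$ be the sign of
$$
g_{(x_j,y)}(x_{j+1})-g_{(x_j,y)}(x_{j-1}).
$$
Let $G$ be the event that $u$ and $u'$ are good and have the same three signs.

Let $q$ be the $\nu$-measure of the good columns. Given the rows, $G$ has probability at least $q^2/27$. A special row and an independent column form a point of $R$ with probability at least $1/12$, so Jensen's inequality gives $\mathbb Eq\ge12^{-3}$. Hence $\mathbb P(G)\ge12^{-6}/27$.

Suppose that $G$ holds and all the triples are correct. The signs are then nonzero, so $\sigma_j=\sigma_{j+1}$ for some $j$. We may assume that this common sign is positive. Let $a=a_{j-1}$. Let $b$ and $b'$ lie in rows $x_j$ and $x_{j+1}$, with the columns $u,u'$ assigned in either order. Correctness at $b$ and at $b'$ gives
$$
D(a,b)<D(b,b')<D(b',a).
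$$
But $a$ ranks points by their columns, so for one of the two assignments $D(a,b')<D(a,b)$. This is a contradiction, and $(*)$ gives the claim.

**Step 2. There is a numerical $\alpha_0>0$ such that, if $E=E_2$ and $\alpha\le\alpha_0$, then $\delta\ge c\,\alpha^2\eta$.**

For each $i$, draw a family $Y_i$ of five $A$-columns of $x_i$. Draw also a point $m_i\in R$ in row $x_i$, its column having the law $\nu$ conditioned on this event. The point $m_i$ has density at most $36/\alpha$. Finally, draw $N=2^{15}+1$ *ordinary rows* from $\mu$.

If $r$ is an ordinary row and $u\in Y_i$, the point $(r,u)$ has density at most $1/\eta$. It therefore lies in $A$ with probability at most $\alpha^{2/3}$. Choose $\alpha_0$ with $15N\alpha_0^{2/3}\le1/2$. Then the event $G$ that all these points lie in $R$ has probability at least $1/2$.

For $\{i,j,l\}=\{1,2,3\}$, consider the following triples. Here $r,r'$ are distinct ordinary rows, $y,w\in Y_i$ and $y',u\in Y_l$, with $y'$ and $u$ distinct.

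| Centre | Other two points | Density at most |
|---|---|---|
| $(x_i,y)$ | $(x_l,y')$ and $(r,u)$ | $9/(\alpha^2\eta)$ |
| $(r,u)$ | $(x_i,y)$ and $m_j$ | $108/(\alpha^2\eta)$ |
| $m_j$ | $(r,u)$ and $(r',w)$ | $36/(\alpha\eta^2)$ |

Since $\alpha\le\eta$, all these densities are at most $108/(\alpha^2\eta)$. Suppose that $G$ holds and all the triples are correct.

For $u\in Y_l$, the point $(r,u)$ orders $x_{l+1}$ and $x_{l+2}$ strictly. Give it the sign $+$ if $x_{l+1}\prec_{(r,u)}x_{l+2}$, and $-$ otherwise. Two ordinary rows $r,r'$ have the same fifteen signs. Shrink each $Y_l$ to three columns with a common sign $\sigma_l$ on these two rows. For some $l$ we have $\sigma_l=\sigma_{l+1}$, and we may assume that this sign is $+$.

Put $i=l+1$ and $j=l+2$, and name the two rows so that $r\prec_{m_j}r'$. Then
$$
x_i\prec_{(r,u)}x_j\quad(u\in Y_l),\qquad x_j\prec_{(r',w)}x_l\quad(w\in Y_i).
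$$

Among the nine pairs $(y,y')\in Y_i\times Y_l$, three have $y'$ last in $Y_l$ for the order $\prec_{(x_i,y)}$. Likewise, three have $y$ first in $Y_i$ for the order $\prec_{(x_l,y')}$. Choose a pair of neither kind, and put $a=(x_i,y)$ and $a'=(x_l,y')$. There are then $u\in Y_l$ and $w\in Y_i$ with $y'\prec_au$ and $w\prec_{a'}y$.

Let $b=(r,u)$ and $b'=(r',w)$. Correctness at $a,b,m_j,b',a'$, in this order, gives
$$
D(a',a)<D(a,b)<D(b,m_j)<D(m_j,b')<D(b',a')<D(a',a).
$$
This is impossible, and $(*)$ gives the claim.

**Step 3. If $E=E_3$, then $\delta\ge c\,\alpha^2$.**

By Markov's inequality, $\mu(\varepsilon\le2/3)\ge1/4$. Draw a row $r$ from $\mu$ conditioned on this set. Consider the columns $y$ such that $(r,y)\in R$ and $(x_i,y)\in A$ for all $i$. They have $\nu$-measure at least $1/3-3/12=1/12$. Draw thirteen columns from $\nu$ conditioned on this set.

For $i\ne j$ and distinct columns $y,u,w$, consider the triples formed by $(x_i,y)$, $(x_j,u)$ and $(r,w)$, with any centre. Their densities are at most $4\cdot12^3(3/\alpha)^2$. Suppose that they are all correct.

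Each point $(r,w)$ orders the three special rows strictly. Keep three columns that give the same order, say $x_1\prec x_2\prec x_3$. For a permutation $(y,u,w)$ of these columns, put
$$
h_i(y,u,w)=\mathbf 1\{u\prec_{(x_i,y)}w\},\qquad\text{so that}\qquad h_i(y,u,w)=1-h_i(y,w,u).
$$
Let $i<j$, and put $a=(x_i,y)$, $a'=(x_j,u)$ and $b=(r,w)$. If $h_i(y,u,w)=1$, then $D(a,a')<D(a,b)<D(a',b)$. Therefore
$$
h_i(y,u,w)\le h_j(u,y,w).
$$
Both sides sum to 3 over the six permutations, so equality always holds.

The pairs $(i,j)=(1,2)$ and $(1,3)$ give $h_2=h_3$. The pair $(2,3)$ then shows that $h_2$ is symmetric in its first two arguments. Thus $h_2(y,u,w)=1-h_2(w,y,u)$. Applying this three times gives $h_2=1-h_2$, a contradiction. The claim follows from $(*)$.

**End of the proof.** There are four cases.

- If $E=E_1$, apply Step 1 with $m=\eta$.
- If $E=E_2$ and $\alpha\le\alpha_0$, apply Step 2.
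- If $E=E_2$ and $\alpha>\alpha_0$, Step 1 with $m=11/12$ gives $\delta\ge c\,\alpha^3\ge c\,\alpha_0^{2/3}\alpha^{7/3}$.
- If $E=E_3$, apply Step 3.

In every case $\delta\ge c\,\alpha^{7/3}$. ∎

### 2.4 The inequality for the ball index

We can now state the main theorem.

**Theorem 2.3.** There is a numerical constant $C$ with the following property. For any number of independent inputs, any separable metric space and any code satisfying (H), the ball indices obey
$$
\min(S^{\mathbf u},S^{\sim\mathbf u})\le C\,(1-S^{\mathbf u}-S^{\sim\mathbf u})^{3/7}\quad\text{for every }\mathbf u,\tag{4}
$$
and
$$
1-\max_iS^i\le C\Big(1-\sum_{i=1}^pS^i\Big)^{3/7}.\tag{5}
$$

*Proof.* To prove (4), regard $X_{\mathbf u}$ as the row and $X_{\sim\mathbf u}$ as the column. Put $D(a,b)=d(f(a),f(b))$ and $J=1-S^{\mathbf u}-S^{\sim\mathbf u}$.

Let $s_1(a),s_2(a),\iota(a)$ be the quantities of Lemma 2.1 for the function $D(a,\cdot)$. By (2), their means are $S^{\mathbf u}$, $S^{\sim\mathbf u}$ and $J$. Let $A=\{s_2>s_1\}$, let $R$ be its complement, and let $g_a$ be the function in part 2 of the lemma. These objects are measurable by Fubini's theorem, and $\delta\le67J$.

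Part 1 of the lemma gives $S^{\mathbf u}\le P(R)+24J$ and $S^{\sim\mathbf u}\le P(A)+24J$. By Proposition 2.2,
$$
\min(S^{\mathbf u},S^{\sim\mathbf u})\le(67J/c)^{3/7}+24J .
$$
Since $J\le1$, this proves (4).

For (5), put $\theta=CI^{3/7}$. Since $J\le I$ for every $\mathbf u$, inequality (4) shows that one of the sums $\sum_{i\in\mathbf u}S^i$ and $\sum_{i\notin\mathbf u}S^i$ is at most $\theta$.

If $\sum_iS^i\le\theta$, then $1\le I+\theta$. Otherwise, let $k$ be the first index with $S^1+\dots+S^k>\theta$. The sums over $i<k$ and over $i>k$ are both at most $\theta$, so $1-S^k\le I+2\theta$. In both cases (5) follows after enlarging $C$. ∎

### 2.5 Comments

If no input has a ball index above $1/2$, the first-order indices sum to at most $1-(2C)^{-7/3}$. This holds for every code and metric without ties, and in particular for sums of independent vectors. A positive remainder is therefore not, by itself, evidence against an additive model. Our value of $C$ is very large, so the theorem identifies the exponent but is not a numerical calibration.

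The proof uses the symmetry of $d$ but not the triangle inequality. Without symmetry, half of the centres could rank the outputs by $X_1$ and the other half by $X_2$. This would give $S^1=S^2=1/2$.

Assumption (H) cannot be dropped. Let $Z\in\mathbb R^2$ have independent Bernoulli coordinates with parameter $t\to0$. With probability $1-O(t)$, the ball contains only the value $0$, and the other balls contribute $O(t^2)$ to (1). The indicator of $\{Z=0\}$ has variance $2t+O(t^2)$ and interaction $O(t^2)$. Hence both first-order indices tend to $1/2$.

## 3 Extremal codes for balls and lenses

In this section there are two inputs, uniform on $[0,1]$.

### 3.1 From kernels to polynomial codes

The ball and lens indices depend only on comparisons of distances. They therefore make sense when $d(f(a),f(b))$ is replaced by any symmetric kernel $D(a,b)$ without ties, and (2) remains valid.

The lens denominator is then positive. Indeed, a lens has mean probability $1/3$ by exchangeability, and it is contained in a ball whose probability is almost surely less than one.

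The next lemma uses the standard device of perturbing a regular simplex; see for instance [3].

**Lemma 3.1.** Let $D$ be a bounded symmetric measurable kernel on $[0,1]^2$ without ties. There are polynomial codes $f_n:[0,1]^2\to\mathbb R^{n^2}$ satisfying (H) whose ball and lens indices converge to those of $D$.

*Proof.* Divide the square into $n^2$ equal cells. Let $D_n(k,l)$ be the mean of $D$ over the pair of cells $(k,l)$. The corresponding step kernels converge to $D$ in $L^1$.

For small $\lambda>0$, the matrix with unit diagonal and off-diagonal entries $-\lambda D_n(k,l)$ is positive definite. It is the Gram matrix of vectors $v_k$ with
$$
|v_k-v_l|^2=2+2\lambda D_n(k,l)\qquad(k\ne l).
$$
Consider the code equal to $v_k$ on cell $k$. Three random points lie in distinct cells with probability tending to one, and $D$ has no ties. So, with probability tending to one, this code orders the three distances strictly and in the same way as $D$.

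The same is true of a polynomial map $f_n$ that is close enough to this code in $L^2$. The test functions therefore converge in $L^2(P^{\otimes3})$, and so do both terms of the ratio (1).

Finally, $f_n$ is nonconstant for large $n$. The polynomial $|f_n(a)-f_n(b)|^2-|f_n(a)-f_n(c)|^2$ is then nonzero, as one sees by taking $b=a$. Its zero set is negligible, which is (H). ∎

### 3.2 Optimality of the exponent

Steps 1 and 2 give the bounds $\alpha^3/\varepsilon^2$ and $\alpha^2\varepsilon$ when the rows that meet $A$ have density about $\varepsilon$ in it. These agree at $\varepsilon=\alpha^{1/3}$. The following construction attains both at once.

**Theorem 3.2.** For every $0<t\le1/2$, there is a polynomial code with values in a Euclidean space, satisfying (H), whose ball indices obey
$$
S^1\ge\tfrac12,\qquad S^2\ge\frac{t^3}5,\qquad 1-S^1-S^2\le25\,t^7 .
$$
In particular, the exponent $3/7$ cannot be increased in (4) or in (5).

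*Proof.* Split the square into
$$
A=[0,t^2]\times[1-t,1],\qquad M=[0,t^2]\times[0,1-t),\qquad B=(t^2,1]\times[0,1].
$$
For $0<\lambda<1$, $z=(x,y)$ and $z'=(x',y')$, define a symmetric kernel by
$$
D(z,z')=\begin{cases}
-x-x' & z,z'\in B,\\
x+\lambda x' & z\in M,\ z'\in B,\\
(x+x')/2 & z,z'\in M,\\
x+\lambda y' & z\in A,\ z'\notin A,\\
2+y+y' & z,z'\in A.
\end{cases}
$$
For each centre, $D(z,\cdot)$ is affine and nonconstant on each of the three pieces, so there are no ties.

For each centre $z$, we choose a function $g_z$ of one input and bound $e(g_z)$. The terms $o(1)$ refer to $\lambda\to0$ with $t$ fixed, and are uniform in $z$.

*Centres in $B$.* Take $g_z(x')=x'$ for $x'\le t^2$, and $g_z(x')=-x-x'$ otherwise. Two points can be ordered wrongly only if their rows are within $\lambda$ of each other. Thus $e(g_z)=o(1)$.

*Centres in $A$.* Take $g_z(y')=y'$. Up to a null set, an error needs one point in $A$ and one point outside $A$ whose column exceeds $1-t$. Thus $e(g_z)\le2t^4$.

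*Centres in $M$.* Take $g_z(x')=(x+x')/2$ for $x'\le t^2$, and $g_z(x')=x+\lambda x'$ otherwise. This equals $D(z,\cdot)$ outside $A$, and it orders $A$ correctly. A point of $A$ and a point of $B$ are ordered correctly unless the row of the former is within $2\lambda$ of $x$. The only remaining errors involve a point of $A$ and a point of $M$. Thus $e(g_z)\le2t^5+o(1)$.

Now apply (2) and part 3 of Lemma 2.1. Since $P(A)=t^3$ and $P(M)\le t^2$,
$$
1-S^1-S^2\le6\,(t^3\cdot2t^4+t^2\cdot2t^5)+o(1)=24\,t^7+o(1).
$$
Moreover, $S^2\ge t^3(1-12t^4)\ge t^3/4$ and $S^1\ge P(B)-o(1)\ge3/4-o(1)$. Fix $\lambda$ small enough and apply Lemma 3.1. ∎

Theorems 2.3 and 3.2 determine the order of the least remainder. For $0<s\le1/40$,
$$
c\,s^{7/3}\le\inf\big\{1-S^1-S^2:\ \min(S^1,S^2)\ge s\big\}\le25\,(5s)^{7/3},
$$
where the infimum runs over all two-input codes and all separable metric spaces satisfying (H).

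### 3.3 The lens index

A lens is the intersection of two balls, so one might expect it to create more interaction than a ball. In the following example, the dependence of the two balls on one input cancels in their intersection.

**Theorem 3.3.** For every $s\in[0,1]$, there are polynomial codes with values in Euclidean spaces, satisfying (H), whose lens indices $(S^1,S^2)$ converge to $(1-s,s)$.

*Proof.* Fix $\theta\in[0,1/2]$ and split the square into the two sides $\{x\le\theta\}$ and $\{x>\theta\}$. Write $\{\cdot\}$ for the fractional part, and define a symmetric kernel by
$$
D(z,z')=\begin{cases}
|x-x'| & \text{if $z$ and $z'$ are on the same side},\\
1+\{y'-y\} & \text{if } x\le\theta<x'.
\end{cases}
$$
It has no ties. Consider the lens of $a=(x,y)$ and $b=(x',y')$.

If $a$ and $b$ are on the same side, the lens consists of the points whose row lies between $x$ and $x'$. Its indicator depends only on the first input.

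Suppose now that $x\le\theta<x'$, and let $z$ have column $u$. If $z$ is on the side of $a$, it belongs to the lens exactly when $\{y'-u\}\le\{y'-y\}$. If it is on the side of $b$, the condition is $\{u-y\}\le\{y'-y\}$. Both conditions say that $u$ lies on the positively oriented arc from $y$ to $y'$ in $\mathbb R/\mathbb Z$. The indicator therefore depends only on the second input.

Hence $S^1+S^2=1$. Pairs within a side of width $\ell$ contribute $\ell^3/3-\ell^4/6$ to the denominator of (1). Pairs on opposite sides give an arc of uniform length, and contribute $\theta(1-\theta)/3$. Thus
$$
S^2=\frac{\theta(1-\theta)/3}{\theta(1-\theta)/3+\sum_{\ell}(\ell^3/3-\ell^4/6)},
$$
where the sum runs over the two widths $\theta$ and $1-\theta$.

This is continuous in $\theta$, equal to $0$ at $\theta=0$ and to $4/7$ at $\theta=1/2$. Exchanging the inputs gives the remaining values of $s$. Lemma 3.1 completes the proof. ∎

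## 4 A toy model in the plane

The codes of Section 3 have outputs of large dimension. The linear bound of Lemma 2.1 already fails for the ball index in the plane. Take uniform inputs and $1/2<q<1$, and let
$$
Z=\begin{cases}(X_1,\lambda X_2)&\text{if }X_1\le q,\\ (0,\lambda^{-2}X_1)&\text{if }X_1>q.\end{cases}
$$
The output lies in a thin strip, except for a proportion $1-q$ of distant outliers. We let $\lambda\to0$.

In the limit, a centre in the strip ranks all outputs by a function of $X_1$, so its indices are $(1,0)$. An outlying centre first ranks the outliers by a function of $X_1$. It then ranks the strip by $X_2$, because its squared distance to $(x',\lambda y')$ is $\lambda^{-4}x^2-2\lambda^{-1}xy'+O(1)$, where $x$ is its own first input. By (1) and (3), its indices are $(1-q^2,q^3)$. Formula (2) gives
$$
S^2_{\rm ball}\longrightarrow q^3(1-q),\qquad I_{\rm ball}\longrightarrow q^2(1-q)^2 .
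$$
For $q=0.99$, the second input has index about $0.0097$, and the remainder is only about $0.000098$. The remainder is thus quadratic in the smaller index.

## 5 Conclusion

The meaning of the interaction remainder depends on the test functions. In the absence of ties, the ball index can declare a code nearly additive only when a single input carries almost everything. This holds in every separable metric space, with the sharp exponent $3/7$. The lens index can declare a code nearly additive with two inputs of comparable weight.

We leave three questions open. The first is the best constant in Theorem 2.3. The second is the order of the least remainder for the ball index in a fixed dimension $k\ge2$, where our results place the exponent between $2$ and $7/3$. The third is whether the lens remainder can tend to zero while three first-order indices stay bounded below.
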